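\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Output Feedback Barrier Pairs with Scheduled Multipliers: A Near-Lossless Test for Quadratic Barriers under Measured Uncertainty Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Tanaka protect an uncertain linear plant with a linear output feedback controller, a quadratic barrier function, and a separately designed barrier function estimator.
We weaken their synthesis condition by letting the S-procedure multipliers depend on the controller state and the measurement.
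The new test is a pointwise family of linear matrix inequalities. It yields a nonlinear controller of the plant's order $n$.
The test is nearly necessary when the signals that drive the uncertainty are measured.
Suppose such a plant has $m$ scalar uncertainty and disturbance channels, and some controller of any order has a quadratic barrier function after all channel bounds are multiplied by $13\sqrt{\min\{n,\ln(25m)\}}/\eta$.
Then the test succeeds, with a slack $\eta$ in the squared barrier levels.
The square root growth in $n$ and in $\ln m$ is sharp for this test.
On a three-state example, the tolerated parameter bound grows linearly in $m$, while it stays bounded for linear controllers.
Finally, one additional state gives an upper bound on the barrier function that is valid for time-varying parameters and makes every safety intervention end within a uniform time.
\end{abstract}

\section{Introduction}

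A robot guided by a person, or a vehicle driven by a learned policy, receives commands that have not been verified.
A barrier pair \cite{thomas} protects such a system.
Its barrier function measures how close the system is to losing its safety guarantee, and its controller takes over when that function approaches one.

Without state measurements, two difficulties appear.
A synthesis condition may reject a plant that can in fact be protected.
Also, the supervisor sees only an estimate of the barrier function, so it may never hand control back.
This paper treats both difficulties for linear plants with norm-bounded uncertainty.

\subsection{Related Works}

The closest work is that of He and Tanaka \cite{ht}.
Their Proposition~2 uses the change of variables of \cite{scherer} to find a linear controller and a quadratic barrier function.
Its hypothesis is a matrix inequality with constant multipliers, and its conservatism is not quantified.
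Their Proposition~3 bounds the barrier function using $n(n_u+n_y)$ filter states and a further linear matrix inequality (LMI).
That argument moves each uncertain parameter outside a convolution, which requires the parameter to be constant.
As they point out, the bound need not decrease while the safety controller acts.

Recent control barrier function methods start from a given estimation error bound.
They tighten the barrier condition \cite{agrawal}, impose it on the whole error set \cite{tan}, or restrict the safe set to preserve feasibility \cite{nanayakkara,vanwijk}.
These methods cover nonlinear plants, but they do not measure their loss against a free choice of the controller dynamics.
For uncertain linear plants, the predictive controller of \cite{schwenkel} admits dynamic multipliers and presupposes a linear controller with a certified peak-to-peak gain.
Controllers with an internal deadzone loop are synthesized by LMIs in \cite{dai}.

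Under integral quadratic constraints, nonlinear controllers give no advantage for absolute stabilization \cite{savkin}.
Under pointwise bounds they can \cite{petersen,blanchini}.
Bounds on the conservatism of multiplier relaxations are known for interval LMIs \cite{cube} and for static quadratic programs \cite{nrt,bnr}.
We are not aware of an earlier logarithmic bound in which the comparison class consists of nonlinear dynamic output feedback controllers.

Several of our tools are borrowed.
Feedback from a worst-case state, subject to a curvature coupling condition, comes from $\mathrm H_\infty$ certainty equivalence \cite{basar,ball}.
Choosing controller dynamics from a given Lyapunov function follows \cite{praly,prieur}, and state-dependent LMIs and scalings appear in \cite{lu,ito}.
The random sign rounding in Lemma~\ref{lem:round} is due to Nemirovski, Roos, and Terlaky \cite{nrt}.
Scalar error-bounding filters go back to \cite{bertsekas} and are used in \cite{kohler,schwenkel}.

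\subsection{Contributions}

\begin{itemize}
\item[(1)] We give a test that turns a state feedback barrier function of bounded curvature into an output feedback barrier pair with the same safe set (Theorem~\ref{thm:syn}).
Every solution of \cite[Prop.~2]{ht} that meets the state and input LMIs of that paper passes the test (Proposition~\ref{prop:lmi}).
\item[(2)] Our main result is a converse (Theorem~\ref{thm:conv}).
For plants with measured uncertainty inputs and a fixed slack in the barrier levels, the test is within a factor $O(\sqrt{\min\{n,\ln(25m)\}})$ of every controller that has a quadratic barrier function.
This growth is sharp for the test (Proposition~\ref{prop:sharp}).
For linear controllers the corresponding factor is at least of order $\sqrt m$, already when $n=3$ (Proposition~\ref{prop:linear}).
\item[(3)] For the pairs in (1), a first-order estimator bounds the barrier function under arbitrary inputs and time-varying parameters.
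It needs no further LMI.
It gives a uniform upper bound on the length of an intervention and a uniform lower bound on the time between switches (Theorem~\ref{thm:est}).
\end{itemize}

\section{Preliminaries}

This section introduces the plant model, the barrier pairs, and the problem to be solved.

\subsection{Notations}

We write $|x|$ for the Euclidean norm, $\|x\|_X^2=x^\T Xx$, and $\He(Z)=Z+Z^\T$.
The symbol $\star$ marks blocks implied by symmetry.
A quadratic form $Q$ is identified with its symmetric matrix, and $\langle Q,S\rangle=\tr(QS)$.

\subsection{State Model}\label{sec:model}

The plant $\Sigma_p$ is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=f(x,u,w)\triangleq Ax+B_uu+B_ww,\\
y&=Cx+Dw,\\
q&=C_qx+D_uu+D_ww,
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^{n_u}$, $y\in\R^{n_y}$, and $w,q\in\R^m$, where $n,m\ge1$.
Given constants $\bar d_j\ge0$, a triple $(x,u,w)$ is \emph{$\kappa$-admissible} if
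\begin{equation}\label{eq:adm}
w_j^2\le\kappa^2(q_j^2+\bar d_j^2),\qquad j=1,\dots,m.
\end{equation}
It is \emph{admissible} if this holds with $\kappa=1$.
The plant $\Sigma_p$ allows all admissible triples, and $\Sigma_p^\kappa$ allows all $\kappa$-admissible ones.
A channel with $q_j\equiv0$ is a bounded disturbance or sensor noise.
A channel with $\bar d_j=0$ is an uncertain gain $w_j=\delta_j(t)q_j$ with $|\delta_j(t)|\le1$.

We assume that admissible values of $w$ stay bounded when $(x,u)$ stays bounded.
The differential inclusion in \cite[Sec.~II-B]{ht} has the form \eqref{eq:plant}--\eqref{eq:adm} and meets this assumption.

The constraints are $x\in\mathcal X_s$ and $u\in\mathcal U$, where $\mathcal U$ is compact and convex.
In \cite{ht} they are
\begin{equation}\label{eq:box}
\begin{aligned}
\mathcal X_s&=\{x:|f_l^\T x|\le1\text{ for all }l\},\\
\mathcal U&=\{u:|u_l|\le\bar u_l\text{ for all }l\}.
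\end{aligned}
\end{equation}

We say that $\Sigma_p$ has \emph{measured uncertainty inputs} if $q=N_uu+N_yy$ identically for some matrices $N_u$ and $N_y$.
Only our converse results need this property.
The output injection form used in \cite{ht} is
\[
\dot x=\bar Ax+\Theta_uu+\Theta_y(y-v)+d,\quad \bar Cx=\Theta_a(y-v),
\]
and each uncertain parameter multiplies a linear function of $(u,y-v)$.
Its uncertainty inputs are therefore measured if the noise $v$ is absent or if only $\Theta_u$ is uncertain.
Otherwise one may enlarge the model by treating the products of parameters and noise as separate bounded disturbances.
The converse then applies to the enlarged model.

\subsection{Barrier Pairs}

A controller $\Sigma_k$ of order $n_k\ge0$ is
\begin{equation}\label{eq:ctrl}
\dot x_k=\varphi(x_k,y,u),\qquad u=k(x_k,y)\in\mathcal U,
\end{equation}
with $\varphi$ and $k$ locally Lipschitz.
When a supervisor overrides $k$, the map $\varphi$ receives the input that is actually applied.

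\begin{definition}\label{def:bp}
Let $0<\varepsilon<1$, and let $\B(x,x_k)\ge0$ have a continuously differentiable square.
Then $(\B,\Sigma_k)$ is a \emph{barrier pair at level $\varepsilon$} if:
\begin{itemize}
\item[(a)] $\frac{d}{dt}\B^2<0$ at every $(x,x_k,w)$ such that $\varepsilon\le\B\le1$ and $(x,k(x_k,y),w)$ is allowed by the plant;
\item[(b)] $\B(x,x_k)\le1$ implies $x\in\mathcal X_s$.
\end{itemize}
Its \emph{certified set} is the projection of $\{\B\le1\}$ onto the $x$ space.
The pair is \emph{quadratic} if $\B=\|(x,x_k)\|_P$ for some $P\succ0$.
\end{definition}

This is \cite[Def.~1]{ht} with the input limit built into \eqref{eq:ctrl}.
Saturating the output of the linear controller of \cite{ht} changes nothing on $\{\B\le1\}$.
A quadratic pair may have a nonlinear controller.

\subsection{Problem Statement}

\begin{problem}
Using only $u$ and $y$, construct:
\begin{itemize}
\item[(1)] a barrier pair for $\Sigma_p$ whenever $\Sigma_p^\kappa$ has a quadratic one, with $\kappa$ as small as possible and with only convex programs solved online;
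\item[(2)] a switching system $\Sigma_s$ that overrides a command $\hat u\in\mathcal U$ to keep the plant safe, and returns to $\hat u$ within a bounded time.
\end{itemize}
\end{problem}

Sec.~\ref{sec:syn} treats (1) for measured uncertainty inputs, and Sec.~\ref{sec:est} treats (2).

\section{Barrier Pair Synthesis}\label{sec:syn}

We first state the test and build a barrier pair from it.
We then compare it with the LMIs of \cite{ht} and prove the converse.

\subsection{Conditions for Invariance}

\begin{definition}
A \emph{candidate} is a triple $(W,X,K)$ such that:
\begin{itemize}
\item $W:\R^n\to[0,\infty)$ is $C^1$ and $W(0)=0$;
\item $\Omega\triangleq\{W\le1\}$ is a compact subset of $\mathcal X_s$;
\item $X\succ0$, and $\psi(x)\triangleq\|x\|_X^2-W(x)$ is strongly convex;
\item $K:\R^n\times\R^{n_y}\to\mathcal U$ is locally Lipschitz.
\end{itemize}
\end{definition}

Neither $W$ nor $\Omega$ needs to be convex.
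We write $g=\frac12\nabla W$.

A \emph{multiplier} is a triple $\omega=(\alpha,\mu,\gamma)$ with $\alpha\in\R$, $\mu\in[0,\infty)^m$, and $\gamma\ge0$.
Negative values of $\alpha$ are allowed.
Let $M=\diag(\mu)$ and
\[
s_\mu(x,u,w)\triangleq\textstyle\sum_j\mu_j(q_j^2+\bar d_j^2-w_j^2),
\]
which is nonnegative on admissible triples.
The first condition concerns estimation:
\begin{multline}\label{eq:filter}
\Psi(\omega)\triangleq
\begin{bmatrix}\He(XA)+\alpha X&\star\\B_w^\T X&-M\end{bmatrix}
-\gamma\begin{bmatrix}C&D\end{bmatrix}^\T\begin{bmatrix}C&D\end{bmatrix}\\
+\begin{bmatrix}C_q&D_w\end{bmatrix}^\T M\begin{bmatrix}C_q&D_w\end{bmatrix}\prec0.
\end{multline}
When \eqref{eq:filter} holds, the maximum in
\begin{multline}\label{eq:H}
H_\omega(\xi,y,u)\triangleq\max_{w\in\R^m}\big\{2g(\xi)^\T f(\xi,u,w)+s_\mu(\xi,u,w)\\
-\gamma|y-C\xi-Dw|^2\big\}
\end{multline}
is attained at a unique point $\hat w$, found by solving a linear equation.
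The second condition is a state feedback inequality at the single state $\xi$:
\begin{equation}\label{eq:sf}
H_\omega(\xi,y,K(\xi,y))+\alpha\,(W(\xi)-b)<0,\quad b\in\{\varepsilon^2,1\}.
\end{equation}
Since it is affine in $b$, it then holds for all $b\in[\varepsilon^2,1]$.

\begin{definition}
A candidate \emph{passes the test at level $\varepsilon$} if for each $(\xi,y)\in\Omega\times\R^{n_y}$ some multiplier satisfies \eqref{eq:filter} and \eqref{eq:sf}.
\end{definition}

For fixed $(\xi,y)$ these conditions are LMIs in the $m+2$ entries of $\omega$.
Indeed, a strictly concave quadratic polynomial in $w$ has a negative maximum exactly when its $(m+1)\times(m+1)$ coefficient matrix is negative definite.

The following lemma eliminates $\gamma$.
Let $\mathcal N\triangleq\ker\begin{bmatrix}C&D\end{bmatrix}$.

\begin{lemma}\label{lem:gamma}
Fix $(\xi,y,u)$ and real numbers $b_0,b_1,c$.
Suppose that $\Psi(\alpha,\mu,0)$ is negative definite on $\mathcal N$, and that
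\begin{equation}\label{eq:restricted}
2g(\xi)^\T f(\xi,u,w)+s_\mu(\xi,u,w)+\alpha(W(\xi)-b)<c
\end{equation}
whenever $C\xi+Dw=y$ and $b\in\{b_0,b_1\}$.
Then, for large $\gamma$, we have \eqref{eq:filter} and $H_\omega(\xi,y,u)+\alpha(W(\xi)-b)<c$ for both values of $b$.
\end{lemma}

\begin{proof}
By Finsler's lemma, \eqref{eq:filter} holds for all $\gamma$ above some $\gamma_0$.
For such $\gamma$ and fixed $b$, consider the set of $w$ at which the left side of \eqref{eq:restricted}, minus $\gamma|y-C\xi-Dw|^2$, is at least $c$.
These sets are compact and shrink as $\gamma$ grows.
A point in all of them would satisfy $C\xi+Dw=y$ and violate \eqref{eq:restricted}.
Hence they are empty for large $\gamma$.
\end{proof}

\subsection{Barrier Pair Construction}

For $x_k\in\R^n$, define
\begin{equation}\label{eq:xi}
\xi=\xi(x_k)\triangleq\arg\max_{\zeta}\{2x_k^\T\zeta-\psi(\zeta)\}.
\end{equation}
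Equivalently, $x_k=X\xi-g(\xi)$.
With $e\triangleq x-\xi$, let
\begin{equation}\label{eq:V}
V(x,x_k)\triangleq W(\xi)+2g(\xi)^\T e+\|e\|_X^2.
\end{equation}

\begin{lemma}\label{lem:V}
The map $x_k\mapsto\xi$ is a Lipschitz bijection.
The function $V$ is $C^1$, with
\[
\nabla_xV=2(g(\xi)+Xe),\qquad\nabla_{x_k}V=-2e.
\]
Moreover, $V(x,x_k)\ge W(x)$, and $\{V\le1\}$ is compact with projection $\Omega$.
\end{lemma}

\begin{proof}
Since $\psi$ is $C^1$ and strongly convex, $\nabla\psi$ is a bijection with a Lipschitz inverse.
The optimal value $\psi^\#(x_k)$ in \eqref{eq:xi} is $C^1$ with gradient $2\xi$.
Substituting $x_k=X\xi-g(\xi)$ gives
\[
V=\|x\|_X^2-2x_k^\T x+\psi^\#(x_k),
\]
and the two gradients follow.
For some $c_0>0$,
\[
V-W(x)=\psi(x)-\psi(\xi)-\nabla\psi(\xi)^\T e\ge c_0|e|^2,
\]
and the left side vanishes when $\xi=x$.
Thus $\{V\le1\}$ projects onto $\Omega$.
On this closed set $x$ and $\xi$ are bounded, and so is $x_k$.
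\end{proof}

If $W=x^\T Y^{-1}x$, strong convexity of $\psi$ is the usual coupling condition $X\succ Y^{-1}$, and $V$ is a positive definite quadratic form.

Given a multiplier satisfying \eqref{eq:filter}, we define the controller dynamics by
\begin{multline}\label{eq:xk}
\dot x_k=Xf(\xi,u,\hat w)+(A^\T+\alpha I)g(\xi)\\
+C_q^\T M\hat q+\gamma C^\T(y-C\xi-D\hat w),
\end{multline}
where $\hat q=C_q\xi+D_uu+D_w\hat w$.

\begin{lemma}\label{lem:diss}
Let $\omega$ satisfy \eqref{eq:filter}, let $(x,u,w)$ be admissible, and let $y=Cx+Dw$.
Under \eqref{eq:plant} and \eqref{eq:xk},
\begin{equation}\label{eq:diss}
\dot V\le H_\omega(\xi,y,u)+\alpha\,(W(\xi)-V).
\end{equation}
\end{lemma}

\begin{proof}
Freeze $(x_k,y,u,\omega)$, and consider the function
\[
\mathcal L(x,w)=2(g(\xi)+Xe)^\T f+\alpha V+s_\mu-\gamma|y-Cx-Dw|^2.
\]
It is quadratic with Hessian $2\Psi(\omega)$, so it is concave.
At $(\xi,\hat w)$ its value is $H_\omega+\alpha W(\xi)$ and its $w$-gradient is zero.
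Its $x$-gradient there is twice the right side of \eqref{eq:xk}.
Concavity gives
\[
\mathcal L(x,w)\le H_\omega+\alpha W(\xi)+2e^\T\dot x_k.
\]
At the true $(x,w)$ we have $s_\mu\ge0$ and $y=Cx+Dw$.
By Lemma~\ref{lem:V}, $\dot V+\alpha V\le\mathcal L(x,w)-2e^\T\dot x_k$, which proves \eqref{eq:diss}.
\end{proof}

The function $V$ does not depend on $\omega$.
The multiplier can therefore change at every instant without adding a term to \eqref{eq:diss}.

\begin{theorem}\label{thm:syn}
Suppose that $(W,X,K)$ passes the test at level $\varepsilon$.
Then there is a locally Lipschitz schedule $\omega(x_k,y)$ that satisfies \eqref{eq:filter} and \eqref{eq:sf} for all $(x_k,y)$.
With this schedule, \eqref{eq:xk} and $u=K(\xi,y)$ define a controller $\Sigma_k$ of order $n$.
The pair $(\sqrt V,\Sigma_k)$ is a barrier pair for $\Sigma_p$ at level $\varepsilon$, with certified set $\Omega$.
\end{theorem}

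\begin{proof}
We first show that the conditions are also feasible when $\xi\notin\Omega$.
Take any multiplier satisfying \eqref{eq:filter}; one exists because $0\in\Omega$.
Decreasing $\alpha$ preserves \eqref{eq:filter} and leaves $H_\omega$ unchanged.
Since $W(\xi)>1\ge b$, condition \eqref{eq:sf} holds for sufficiently negative $\alpha$.

The inequalities are strict, so we may also require $\mu_j>0$ and $\gamma>0$.
Write all these conditions as one LMI $\mathcal F(\omega)\succ0$, and set
\begin{equation}\label{eq:center}
\omega(x_k,y)\triangleq\arg\min_{\mathcal F(\omega)\succ0}\big\{|\omega|^2-\ln\det\mathcal F(\omega)\big\}.
\end{equation}
The objective is strongly convex and tends to infinity at the boundary, so the minimizer exists and is unique.
By the implicit function theorem it is smooth in the coefficients of $\mathcal F$.
These are polynomials in $\xi$, $g(\xi)=X\xi-x_k$, $W(\xi)$, $y$, and $K(\xi,y)$.
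Thus \eqref{eq:center} is locally Lipschitz in $(x_k,y)$.
It follows that $\hat w$ and the right side of \eqref{eq:xk} are locally Lipschitz in $(x_k,y,u)$.

If $\varepsilon^2\le V\le1$ and $u=K(\xi,y)$, then \eqref{eq:diss} and \eqref{eq:sf} with $b=V$ give $\dot V<0$.
Lemma~\ref{lem:V} gives Definition~\ref{def:bp}(b) and the certified set.
\end{proof}

\subsection{LMIs for State and Input Limits}

A constant multiplier reduces the test to finitely many matrix inequalities.
In our notation, the hypothesis of \cite[Prop.~2]{ht} consists of
\begin{equation}\label{eq:ht}
\setlength\arraycolsep{2.5pt}
\begin{bmatrix}
\Phi_Y&\star&\star&\star\\
E+A^\T+\alpha I&\Phi_X&\star&\star\\
B_w^\T&(XB_w+FD)^\T&-M&\star\\
M(C_qY+D_uG)&MC_q&MD_w&-M
\end{bmatrix}\prec0,
\end{equation}
together with $X\succ Y^{-1}\succ0$ and $\sum_j\mu_j\bar d_j^2=\alpha\varepsilon^2$.
Here
\begin{align*}
\Phi_Y&=\He(AY+B_uG)+\alpha Y,\\
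\Phi_X&=\He(XA+FC)+\alpha X.
\end{align*}
With $G^{(l)}$ the $l$-th row of $G$, the limits \eqref{eq:box} are imposed in \cite[Sec.~III-B]{ht} by
\begin{equation}\label{eq:htlim}
f_l^\T Yf_l\le1,\qquad
\begin{bmatrix}Y&\star&\star\\I&X&\star\\G^{(l)}&0&\bar u_l^2\end{bmatrix}\succeq0.
\end{equation}
Besides \eqref{eq:filter}, we need only the state feedback parts:
\begin{equation}\label{eq:sflmi}
\begin{gathered}
\begin{bmatrix}
\Phi_Y&\star&\star\\B_w^\T&-M&\star\\M(C_qY+D_uG)&MD_w&-M
\end{bmatrix}\prec0,\\
Y\succ X^{-1},\quad f_l^\T Yf_l\le1,\quad
\begin{bmatrix}Y&\star\\G^{(l)}&\bar u_l^2\end{bmatrix}\succeq0.
\end{gathered}
\end{equation}

We use a result of Hu and Lin \cite{hulin}.
Let $Y_1,\dots,Y_N\succ0$, let $Y_\theta=\sum_i\theta_iY_i$ for $\theta$ in the unit simplex, and put
\begin{equation}\label{eq:comp}
W(x)=\min_\theta x^\T Y_\theta^{-1}x.
\end{equation}
Then $W$ is $C^1$, and $\nabla W(x)=2Y_\theta^{-1}x$ at a minimizing $\theta$.
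The set $\{W\le1\}$ is the convex hull of the ellipsoids $\{x^\T Y_i^{-1}x\le1\}$.

\begin{proposition}\label{prop:lmi}
Let the constraints be \eqref{eq:box}.
\begin{itemize}
\item[(a)] Suppose that $X\succ0$ and $\omega$ satisfy \eqref{eq:filter} and $\sum_j\mu_j\bar d_j^2<\alpha\varepsilon^2$.
Suppose that each $(Y_i,G_i)$, $i=1,\dots,N$, satisfies \eqref{eq:sflmi}.
Then, for some $K$, the triple $(W,X,K)$ with $W$ in \eqref{eq:comp} passes the test at level $\varepsilon$.
\item[(b)] Every solution of the conditions of \cite{ht} stated above satisfies the hypotheses of (a), with $N=1$ and the same $X$, $Y$, $G$, and $\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The function $\psi(x)=\max_\theta x^\T(X-Y_\theta^{-1})x$ is strongly convex, because $X-Y_\theta^{-1}\succ0$ on the compact simplex.
Each ellipsoid lies in the convex set $\mathcal X_s$, so $\Omega\subset\mathcal X_s$.

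Let $H^0(\xi,u)$ be \eqref{eq:H} with $\gamma=0$.
It is finite and continuous, since \eqref{eq:sflmi} implies $D_w^\T MD_w\prec M$.
It is convex in $u$, and $H_\omega\le H^0$.

Fix $\xi\in\Omega$ and a minimizing $\theta$, and put $G_\theta=\sum_i\theta_iG_i$.
The pair $(Y_\theta,G_\theta)$ satisfies \eqref{eq:sflmi}, and $\xi=Y_\theta g(\xi)$.
The last inequality in \eqref{eq:sflmi} shows that $u=G_\theta g(\xi)$ lies in $\mathcal U$.
Take the Schur complement of the last block of the first inequality, and evaluate it at $(g(\xi),w)$.
This gives
\[
H^0(\xi,u)+\alpha W(\xi)\le\textstyle\sum_j\mu_j\bar d_j^2<\alpha\varepsilon^2.
\]
For the same $u$, the left side stays below $\alpha\varepsilon^2$ near $\xi$.
Cover $\R^n$ by these neighborhoods and by the complement of $\Omega$, where we take $u=0$.
A smooth partition of unity blends the inputs into a map $K(\xi)\in\mathcal U$.
Convexity in $u$ preserves the strict inequality on $\Omega$.
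Since $\alpha>0$, condition \eqref{eq:sf} follows.

(b) Increase $\alpha$ slightly, which preserves \eqref{eq:ht}.
Deleting the second block row and column in \eqref{eq:ht} and \eqref{eq:htlim} gives \eqref{eq:sflmi}.
Now delete the first block row and column in \eqref{eq:ht}, and take the Schur complement of the last block.
The terms containing $F$ vanish on $\mathcal N$, so $\Psi(\alpha,\mu,0)$ is negative definite there.
Finsler's lemma gives \eqref{eq:filter} for large $\gamma$.
\end{proof}

For $N=1$, part (a) is close to the regional LMIs of \cite{dai}, and we do not claim that special case as new.
For $N>1$, it merges ellipsoids that belong to different feedback gains.
The composite barrier function of \cite{ht} instead varies the certificate for one fixed controller; we do not compare the two compositions.

\subsection{Conservatism of the Test}

For $0<\eta\le\frac12$, define
\begin{equation}\label{eq:kappa}
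\ell\triangleq\min\{n,\ln(25m)\},\qquad\kappa\triangleq13\sqrt\ell/\eta.
\end{equation}
The converse rests on the following idea.
If no multiplier exists at $(\xi,y)$, we construct two states of $\Sigma_p^\kappa$ on opposite sides of $\xi$ that produce the same measurement.
The controller must respond to both in the same way, and no response decreases the barrier function at both.

\begin{lemma}\label{lem:round}
Let $\Sigma_p$ have measured uncertainty inputs.
Fix a $C^1$ function $W$, a matrix $X\succ0$, a point $(\xi,y,u)$, and numbers $c\in\R$, $b_0\le b_1\le1$, and $\lambda\in[\frac12,1]$.
Assume that
\[
V_\lambda(x)\triangleq W(\xi)+2g(\xi)^\T(x-\xi)+\lambda\|x-\xi\|_X^2
\]
is nonnegative for all $x$.
Suppose that some $\rho\in\R^n$ satisfies
\begin{equation}\label{eq:hyp}
\nabla V_\lambda(x)^\T f(x,u,w)+\rho^\T(x-\xi)<c
\end{equation}
whenever $(x,u,w)$ is $\kappa$-admissible, $Cx+Dw=y$, and $b_0-\eta\le V_\lambda(x)\le b_1+\eta$.
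Then some multiplier satisfies \eqref{eq:filter} and
\[
H_\omega(\xi,y,u)+\alpha(W(\xi)-b)<c,\qquad b\in\{b_0,b_1\}.
\]
\end{lemma}

\begin{proof}
Write $g=g(\xi)$ and $\mathcal W=\{w:C\xi+Dw=y\}$, and define
\begin{align*}
J(w)&=2g^\T f(\xi,u,w)-c,\\
Q(e,w)&=2e^\T X(Ae+B_ww).
\end{align*}
Since $q=N_uu+N_yy$, the number $r_j^2\triangleq q_j^2+\bar d_j^2$ is the same for all $(x,w)$ with $Cx+Dw=y$.
For the same reason, $\begin{bmatrix}C_q&D_w\end{bmatrix}$ vanishes on $\mathcal N$.
The quadratic form of $\Psi$ on $\mathcal N$ is therefore
\begin{equation}\label{eq:formN}
Q(e,w)+\alpha\|e\|_X^2-\textstyle\sum_j\mu_jw_j^2.
\end{equation}

Let $S$ range over the positive semidefinite matrices with range in $\mathcal N$.
Write $S_{ee}$ for the state block of $S$, and $S_j$ for its diagonal entry belonging to $w_j$.
Let $\mathcal K\subset\R^{m+2}$ be the set of $(z_0,z_1,h)$ such that
\begin{equation}\label{eq:K}
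\begin{aligned}
z_0&\le J(\bar w)+\langle Q,S\rangle,\\
z_1&=W(\xi)+\tr(XS_{ee})-b,\\
h_j&\le r_j^2-\bar w_j^2-S_j,\qquad j=1,\dots,m,
\end{aligned}
\end{equation}
for some such $S$, some $\bar w\in\mathcal W$, and some $b\in[b_0,b_1]$.
This set is convex.
It is closed, because bounds on $(z_1,h)$ imply bounds on $\bar w$ and $S$.

Steps 1 and 2 show that $0\notin\mathcal K$.
Suppose instead that \eqref{eq:K} holds with zero left sides, and put $\sigma=\tr(XS_{ee})=b-W(\xi)$.
If $\sigma=0$, the state rows and columns of $S$ vanish.
Then $\langle Q,S\rangle=0$ and $J(\bar w)\ge0$, so $(x,w)=(\xi,\bar w)$ contradicts \eqref{eq:hyp}.
Hence $\sigma>0$.

\emph{Step 1: rounding $S$ to one direction.}
The form $Q'=Q+(J(\bar w)/\sigma)\|e\|_X^2$ satisfies $\langle Q',S\rangle\ge0$.
Factor $S=LL^\T$, and let $L_e$ consist of the first $n$ rows of $L$.
Replace $L$ by $LU$, where the columns of $U$ are an orthonormal basis of the row space of $L_e$.
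This preserves the state rows and columns of $S$, keeps its range in $\mathcal N$, and increases no $S_j$.
So we may assume that $L$ has at most $n$ columns.
After a further orthogonal change of columns, $L^\T Q'L$ is diagonal.

Let $(e,\tilde w)=L\varsigma\in\mathcal N$, where $\varsigma$ is a vector of independent uniform signs.
For every outcome,
\[
Q'(e,\tilde w)=\langle Q',S\rangle\ge0,\qquad\tilde w_j^2\le nS_j.
\]
Put $Z=\|e\|_X^2=\varsigma^\T R\varsigma$, where $R=L_e^\T XL_e\succeq0$.
Then $\mathbb EZ=\sigma$ and $\mathbb EZ^2=\sigma^2+2\sum_{i\ne l}R_{il}^2\le3\sigma^2$.
The Paley--Zygmund inequality gives $\mathbb P(Z\ge\sigma/2)\ge1/12$.
By Hoeffding's inequality and a union bound,
\[
\mathbb P\big(\tilde w_j^2>2S_j\ln(25m)\text{ for some }j\big)\le\tfrac2{25}<\tfrac1{12}.
\]
Some outcome therefore has $Z\ge\sigma/2$ and $\tilde w_j^2\le2\ell S_j$ for all $j$.
Multiply it by $\sqrt{\sigma/(\lambda Z)}\le2$.
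We obtain $(e,\tilde w)\in\mathcal N$ with
\begin{equation}\label{eq:dir}
\lambda\|e\|_X^2=\sigma,\quad J(\bar w)+\lambda Q(e,\tilde w)\ge0,\quad\tilde w_j^2\le8\ell S_j.
\end{equation}

\emph{Step 2: two states with the same measurement.}
Every point $(x,w)=(\xi+te,\bar w+t\tilde w)$ produces $y$.
With $a=g^\T e$,
\[
V_\lambda(\xi+te)=W(\xi)+2at+\sigma t^2=b+2at+\sigma(t^2-1).
\]
Nonnegativity of $V_\lambda$ gives $a^2\le W(\xi)\sigma\le\sigma$.

If $2|a|\le\eta$, take $t_\pm=\pm1$.
Otherwise let $t_-<0<t_+$ be the roots of $2at+\sigma(t^2-1)$, which satisfy
\[
|t_\pm|\le1+2|a|/\sigma\le1+2/|a|\le1+4/\eta.
\]
In both cases,
\[
t_+t_-=-1,\qquad|t_\pm|\le\frac{9}{2\eta},\qquad|V_\lambda(\xi+t_\pm e)-b|\le\eta.
\]
By \eqref{eq:dir} and the Cauchy--Schwarz inequality,
\begin{align*}
(\bar w_j+t_\pm\tilde w_j)^2&\le(1+8\ell t_\pm^2)(\bar w_j^2+S_j)\\
&\le(1+162\,\ell/\eta^2)\,r_j^2\le\kappa^2r_j^2.
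\end{align*}
Thus \eqref{eq:hyp} applies at both points.

Along the line, the left side of \eqref{eq:hyp} minus $c$ is a quadratic polynomial in $t$.
Its constant term is $J(\bar w)$, and its $t^2$ coefficient is $\lambda Q(e,\tilde w)$.
The vector $\rho$ affects only the linear term.
Give $t_+$ and $t_-$ the probabilities that make the mean of $t$ zero.
The second moment is then $-t_+t_-=1$, so the polynomial has mean $J(\bar w)+\lambda Q(e,\tilde w)\ge0$.
This contradicts \eqref{eq:hyp}, and hence $0\notin\mathcal K$.

\emph{Step 3: separation.}
Choose $\Lambda$ so large that $Q(e,w)-\Lambda\|e\|_X^2-|w|^2$ is negative definite.
If $\mathcal W$ is empty, Lemma~\ref{lem:gamma} with $\alpha=-\Lambda$ and all $\mu_j=1$ finishes the proof.

Otherwise $\mathcal K$ is nonempty, closed, and convex.
Some functional $\tau z_0+\alpha z_1+\mu^\T h$ therefore has a negative supremum on $\mathcal K$.
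The inequalities in \eqref{eq:K} force $\tau\ge0$ and $\mu\ge0$.
Scaling a rank-one $S$ shows that
\[
\tau Q(e,w)+\alpha\|e\|_X^2-\textstyle\sum_j\mu_jw_j^2\le0\quad\text{on }\mathcal N.
\]
The functional $z_0-\Lambda z_1+\sum_jh_j$ is bounded above on $\mathcal K$.
Add a small positive multiple of it to the separating functional.
The supremum stays negative, $\tau$ becomes positive, and the displayed form becomes negative definite on $\mathcal N$.

Normalize to $\tau=1$.
By \eqref{eq:formN}, $\Psi(\alpha,\mu,0)$ is negative definite on $\mathcal N$.
Taking $S=0$ and equalities in \eqref{eq:K} gives \eqref{eq:restricted}.
Lemma~\ref{lem:gamma} completes the proof.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\Sigma_p$ have measured uncertainty inputs.
Let $0<\eta<(1-\varepsilon^2)/2$, and let $\kappa$ be given by \eqref{eq:kappa}.
Suppose that $\Sigma_p^\kappa$ has a quadratic barrier pair at level $\varepsilon$ with certified set $\mathcal E$.
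Its controller may be nonlinear and of any order.
Then a candidate with quadratic $W$ passes the test for $\Sigma_p$ at level $\varepsilon'$, where
\[
\varepsilon'=\sqrt{\frac{\varepsilon^2+\eta}{1-\eta}}<1,\qquad\Omega=\sqrt{1-\eta}\;\mathcal E.
\]
In particular, Theorem~\ref{thm:syn} gives a quadratic barrier pair of order $n$ with this level and certified set.
\end{theorem}

\begin{proof}
Let $(\varphi,k)$ be the given controller, and partition $P$ according to $(x,x_k)$.
Define
\[
Y^{-1}=P_{11}-P_{12}P_{22}^{-1}P_{12}^\T,\quad W(x)=x^\T Y^{-1}x,\quad X=2P_{11}.
\]
Then $\mathcal E=\{W\le1\}$ and $X-Y^{-1}\succeq P_{11}\succ0$.
For each $\xi$, put
\[
\bar x_k=-P_{22}^{-1}P_{12}^\T\xi,\qquad K(\xi,y)=k(\bar x_k,y).
\]
The matrix $P$ maps $(\xi,\bar x_k)$ to $(Y^{-1}\xi,0)$.
Hence
\[
\B^2(x,\bar x_k)=V_{1/2}(x),\quad\nabla_{x_k}\B^2(x,\bar x_k)=2P_{12}^\T(x-\xi).
\]

Fix $(\xi,y)$, and let $u=K(\xi,y)$.
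Definition~\ref{def:bp}(a) for $\Sigma_p^\kappa$ gives \eqref{eq:hyp} with $\lambda=\frac12$, $c=0$, and
\[
\rho=2P_{12}\varphi(\bar x_k,y,u),\quad b_0=\varepsilon^2+\eta,\quad b_1=1-\eta.
\]
Lemma~\ref{lem:round} supplies a multiplier for the levels $b_0$ and $b_1$.
Finally, divide $W$, $X$, $\mu$, and $\gamma$ by $1-\eta$, and keep $\alpha$ and $K$.
This divides $\Psi$ and $H_\omega$ by $1-\eta$ and turns the two levels into $\varepsilon'^2$ and $1$.
\end{proof}

\section{Barrier Function Estimation}\label{sec:est}

The supervisor cannot evaluate $V$, because $x$ is unknown.
However, $V$ is the only unknown on the right side of \eqref{eq:diss}.
This section uses that fact to build an estimator and a switching system.
The uncertainty inputs need not be measured here.

\subsection{First-Order Estimator}

Take a candidate that passes the test at level $\varepsilon$, with the schedule of Theorem~\ref{thm:syn}.
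Run \eqref{eq:xk} at all times with the applied input $u$, together with
\begin{equation}\label{eq:beta}
\dot\beta=H_\omega(\xi,y,u)+\alpha\,(W(\xi)-\beta),\qquad\bar\B\triangleq\sqrt\beta.
\end{equation}
We require $\beta(0)\ge V(x(0),x_k(0))$.
If $x(0)=0$, as in \cite{ht}, we may take $x_k(0)=0$ and $\beta(0)=0$.
Trajectories are absolutely continuous, with $u$ and $w$ measurable, locally bounded, and admissible almost everywhere.

\begin{lemma}\label{lem:beta}
For every input $u$, we have $V(x(t),x_k(t))\le\beta(t)$ along every trajectory.
\end{lemma}

\begin{proof}
By \eqref{eq:diss} and \eqref{eq:beta}, $\frac{d}{dt}(V-\beta)\le-\alpha(V-\beta)$ almost everywhere.
The signal $\alpha$ is locally bounded.
Hence $(V-\beta)\exp(\int_0^t\alpha)$ is nonincreasing.
\end{proof}

\subsection{Switching Logic of $\Sigma_s$}

We use hysteresis, as in \cite{thomas,ht}.
Fix $\varepsilon<\underline\varepsilon<\bar\varepsilon\le1$.
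The system $\Sigma_s$ starts with $u=\hat u(t)\in\mathcal U$.
It switches to $u=K(\xi,y)$ when $\bar\B$ reaches $\bar\varepsilon$, and back when $\bar\B$ reaches $\underline\varepsilon$.

\begin{theorem}\label{thm:est}
Suppose that the candidate passes the test at level $\varepsilon$, and that $V(x(0),x_k(0))\le\beta(0)<\bar\varepsilon^2$.
There are constants $\nu_0,\nu_1>0$, independent of $\hat u$ and $w$, such that along every trajectory:
\begin{itemize}
\item[(a)] $\sqrt V\le\bar\B\le\bar\varepsilon$, $x\in\mathcal X_s$, and $u\in\mathcal U$;
\item[(b)] $\dot\beta\le-\nu_0$ almost everywhere during an intervention, so each intervention lasts at most $(\bar\varepsilon^2-\underline\varepsilon^2)/\nu_0$;
\item[(c)] consecutive switches are at least $(\bar\varepsilon^2-\underline\varepsilon^2)/\nu_1$ apart.
\end{itemize}
\end{theorem}

\begin{proof}
While $u=\hat u$, the switching rule gives $\beta\le\bar\varepsilon^2$.
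During an intervention, \eqref{eq:sf} with $b=\bar\varepsilon^2$ gives
\[
\tfrac{d}{dt}(\beta-\bar\varepsilon^2)\le-\alpha(\beta-\bar\varepsilon^2),
\]
so $\beta\le\bar\varepsilon^2$ again.
Lemmas~\ref{lem:V} and~\ref{lem:beta} now prove (a).

Thus $(x,x_k)$ stays in the compact set $\{V\le1\}$.
By the boundedness assumption of Sec.~\ref{sec:model}, $(x_k,y)$ lies almost everywhere in a fixed compact set $\mathcal C$.
For $u=K(\xi,y)$, the right side of \eqref{eq:beta} is continuous and negative on $\mathcal C\times[\varepsilon^2,1]$.
It is therefore at most some $-\nu_0<0$, which proves (b).
For $(x_k,y,u,\beta)\in\mathcal C\times\mathcal U\times[0,1]$, its absolute value is at most some $\nu_1$, which proves (c).
\end{proof}

Switching can also be replaced by a minimum-deviation filter.
Choose $u\in\mathcal U$ closest to $\hat u$ subject to
\[
H_\omega(\xi,y,u)+\alpha(W(\xi)-1)\le0.
\]
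This is one convex quadratic constraint, and $K(\xi,y)$ always satisfies it.
By \eqref{eq:diss}, it implies $\frac{d}{dt}(V-1)\le-\alpha(V-1)$, so $\{V\le1\}$ is invariant.

\section{Case Studies and Benchmarking}

We give three analytic examples.
The first separates the test from all linear controllers.
The second separates it from \eqref{eq:ht} within the canonical form of \cite{ht}.
The third shows that the growth of \eqref{eq:kappa} is sharp.
In the first two, $c_j=(\cos(j\pi/N),\sin(j\pi/N))$ for $j=1,\dots,N$, and $\mathcal X_s$ and $\mathcal U$ are unit boxes.

\subsection{Integrator with Redundant Sensors}

Let $x=(a,z)\in\R^2\times\R$, and consider
\begin{equation}\label{eq:ex1}
\begin{gathered}
\dot a=-a+(d_1,d_2),\quad\dot z=u+d_3,\quad|d_i|\le\bar d,\\
y_0=a,\quad y_j=z+p_j,\quad|p_j|\le\Gamma|c_j^\T a|.
\end{gathered}
\end{equation}
Each sensor of $z$ suffers uncertain crosstalk from the measured signal $a$.
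Here $n=3$ and $m=N+3$, and the uncertainty inputs are measured.

By a \emph{linear controller} we mean a causal linear map from $y$ to $u$ whose closed loop has a unique solution from $x(0)=0$ for each bounded $w$.
It may be time-varying or infinite-dimensional.

\begin{proposition}\label{prop:linear}
For the plant \eqref{eq:ex1}:
\begin{itemize}
\item[(a)] If $\bar d\le1/3$ and $\Gamma\le N/(2\pi)$, a candidate with $W=|x|^2$ passes the test at level $0.9$.
\item[(b)] If $\Gamma\bar d\ge6$, no linear controller keeps $|z|\le1$ from $x(0)=0$, even without an input limit.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $X=2I$, and let $K$ be $-\xi_3$ saturated to $[-1,1]$.
Given $\xi\in\Omega$, choose $j_*$ to minimize $|c_j^\T(\xi_1,\xi_2)|$.
The uncertainty input of that sensor at $\xi$ has magnitude at most $\Gamma|\xi|\sin(\pi/2N)\le|\xi|/4$.
Take $\alpha=1$.
Use the weight $2$ on each $d_i$, the weight $8$ on $p_{j_*}$, and zero on the other channels.

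On $\mathcal N$ we have $a=0$ and $p_j=-z$.
There the form \eqref{eq:formN} is $4zd_3-6z^2-2|d|^2$, which is negative definite.
The left side of \eqref{eq:restricted} is at most
\[
2\xi^\T(d-\xi)+\tfrac23-2|d|^2+\tfrac12|\xi|^2+|\xi|^2-b\le\tfrac23-b.
\]
This is negative for $b\ge0.81$, so Lemma~\ref{lem:gamma} applies.

(b) Split the sensors into sets $I_1$ and $I_2$ such that the $i$-th entry of $c_j$ has magnitude at least $1/\sqrt2$ for $j\in I_i$.
Let $\phi(t)$ be zero until $t=\ln4$, rise with slope $2\bar d$ to the value $3$, and then stay constant.
Define four disturbance signals, indexed by $i\in\{1,2\}$ and a sign:
\[
d_i=\pm\bar d,\quad d_{3-i}=0,\quad d_3=\dot\phi/2,\quad
p_j=\begin{cases}-\phi,&j\in I_i,\\0,&j\notin I_i.\end{cases}
\]
For $t\ge\ln4$ and $j\in I_i$, we have $\Gamma|c_j^\T a|\ge3\Gamma\bar d/(4\sqrt2)>3$.
All four signals are therefore admissible, whatever the input.

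Suppose that a linear controller keeps $|z|\le1$ for each of them.
By superposition, the response to half their sum satisfies $|z|\le2$.
That signal has $d_1=d_2=0$, $d_3=\dot\phi$, and $p_j=-\phi$ for every $j$.
Its unique closed-loop solution has $y=0$, $u=0$, and $z=\phi$.
Since $\phi$ reaches $3$, this is a contradiction.
\end{proof}

For $\bar d=1/3$, the test tolerates $\Gamma=N/(2\pi)$, while no linear controller tolerates $\Gamma=18$.
To compare on the scale of Theorem~\ref{thm:conv}, set
\[
\kappa_0=\sqrt{N/(36\pi)},\quad\bar d=1/(3\kappa_0),\quad\Gamma=N/(2\pi\kappa_0).
\]
Then $\Sigma_p^{\kappa_0}$ has a quadratic barrier pair, and $\Sigma_p$ has no safe linear controller.

\subsection{Planar System with Uncertain Thrusters}

Let $c_j^\perp$ be a unit vector orthogonal to $c_j$, and consider
\begin{equation}\label{eq:ex2}
\begin{gathered}
\dot x=\textstyle\sum_j(c_ju_j+c_j^\perp p_j)+d,\qquad y=x,\\
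|p_j|\le\Gamma|u_j|,\qquad|d_i|\le1/4.
\end{gathered}
\end{equation}
This plant is in the output injection form of \cite{ht}, with uncertainty only in $\Theta_u$.

\begin{proposition}\label{prop:thrust}
Let $N\ge6$.
If $\Gamma\le N/(4\pi)$, a candidate for \eqref{eq:ex2} passes the test at level $0.9$.
If $\Gamma\ge1$, the hypothesis of \cite[Prop.~2]{ht} fails for every choice of multipliers.
\end{proposition}

\begin{proof}
Take $W=|x|^2$, $X=2I$, and $\alpha=1/2$, with the weight $2$ on each $d_i$.
Let $\vartheta_j(\xi)$ be the piecewise linear partition of unity in the angle of $\xi$ modulo $\pi$, with nodes $j\pi/N$.
On $\Omega$, set $K_j=-\vartheta_j(\xi)c_j^\T\xi$ with $K(0)=0$, and saturate this formula outside $\Omega$.
The map $K$ is Lipschitz, and on $\Omega$,
\[
2\xi^\T\textstyle\sum_jc_jK_j\le-2\cos^2(\pi/N)|\xi|^2\le-\tfrac32|\xi|^2.
\]
With a weight $\mu_j>0$, the channel $p_j$ contributes at most $(\xi^\T c_j^\perp)^2/\mu_j+\mu_j\Gamma^2K_j^2$ to \eqref{eq:restricted}.
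The infimum of this over $\mu_j$ is
\[
2\Gamma|K_j||\xi^\T c_j^\perp|\le\vartheta_j|\xi|^2/2.
\]
The disturbance contributes at most $|\xi|^2/2+1/4$.
Suitable weights thus bound the left side of \eqref{eq:restricted} by a number arbitrarily close to $1/4-b/2<0$.
On $\mathcal N$ we have $e=0$, so \eqref{eq:formN} is negative definite.
Lemma~\ref{lem:gamma} proves the first claim.

For the second claim, \eqref{eq:ht} implies by Schur complements that
\[
\sum_j\Big(\He(c_jG^{(j)})+\frac{c_j^\perp c_j^{\perp\T}}{\mu_j}+\mu_j\Gamma^2G^{(j)\T}G^{(j)}\Big)\prec0.
\]
The trace of the left side is at least $2(\Gamma-1)\sum_j|G^{(j)}|$, which is nonnegative when $\Gamma\ge1$.
\end{proof}

\subsection{Sharpness of the Conservatism Bound}

\begin{proposition}\label{prop:sharp}
For all $n\ge1$ and $m\ge5^n$, there is a plant with measured uncertainty inputs such that no candidate passes the test at any level, although $\Sigma_p^{\sqrt n/25}$ has a quadratic barrier pair at level $1/2$.
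\end{proposition}

\begin{proof}
The unit sphere has a $\frac12$-net with at most $5^n$ points.
Repeating points if necessary, choose unit vectors $c_1,\dots,c_m$ with $\max_j|c_j^\T x|\ge|x|/2$ for all $x$.
Consider
\[
\dot x=u,\qquad y_j=c_j^\T x+w_j,\qquad|w_j|\le1/\sqrt n,
\]
with $q=0$, the unit ball as $\mathcal X_s$, and $\mathcal U=[-2,2]^n$.

Suppose that a candidate passes the test.
At $(\xi,y)=(0,0)$ we have $g=0$, and taking $w=0$ in \eqref{eq:H} gives $H_\omega\ge\sum_j\mu_j/n$.
Condition \eqref{eq:sf} with $b=1$ then gives $0\le\sum_j\mu_j<n\alpha$.
On $\mathcal N$, condition \eqref{eq:filter} reads $\alpha X\prec\sum_j\mu_jc_jc_j^\T$.
Hence $\tr X<n$.
However, $W(x)\le V(x,0)=\|x\|_X^2$ and $\Omega\subset\mathcal X_s$ force $X\succeq I$, a contradiction.

Now let $|w_j|\le1/25$.
By convexity and a partition of unity, there is a smooth map $\chi$ with
\[
\max_j|y_j-c_j^\T\chi(y)|\le\min_{\zeta}\max_j|y_j-c_j^\T\zeta|+1/25.
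\]
For the true state, $\max_j|c_j^\T(\chi(y)-x)|\le3/25$, and so $|\chi(y)-x|\le6/25$.
Take $\dot x_k=u+\chi(y)-x_k$, with $u=-x_k$ saturated to $\mathcal U$.
Let $\B^2=|x|^2+|e|^2$, where now $e=x-x_k$.
On $\{\B\le1\}$ the saturation is inactive, and
\begin{align*}
\tfrac{d}{dt}\B^2&=2x^\T(e-x)-2|e|^2-2e^\T(\chi(y)-x)\\
&\le-\B^2+\tfrac{12}{25}\B.
\end{align*}
This is negative for $\B\ge1/2$.
\end{proof}

Taking $n=\lfloor\log_5m\rfloor$ shows that neither $\sqrt n$ nor $\sqrt{\ln(25m)}$ in \eqref{eq:kappa} can be replaced by a function of slower growth.

\subsection{Benchmarking Analysis}

Propositions~\ref{prop:lmi} and~\ref{prop:thrust} show that Theorem~\ref{thm:syn} strictly extends the quadratic synthesis of \cite{ht}, with an unbounded gain in the tolerated uncertainty.
Proposition~\ref{prop:linear} shows that, on some plants, no refinement of multipliers or barrier functions can match the test while the controller remains linear.

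The results have the following limits.
First, each instant requires only the convex programs \eqref{eq:xi} and \eqref{eq:center}, but the offline test ranges over all $(\xi,y)$.
We give a finite form only in Proposition~\ref{prop:lmi}, and we do not claim a polynomial-time search for candidates.
Second, Theorem~\ref{thm:conv} compares with quadratic barrier functions and needs measured uncertainty inputs.
Its constant and its dependence on $\eta$ have not been optimized.
Third, we do not claim that $\bar\B$ is smaller than the bound of \cite[Prop.~3]{ht} at every instant.
Its advantages are its order, its validity for time-varying parameters, and the switching guarantees of Theorem~\ref{thm:est}.

\section{Conclusion}

We constructed output feedback barrier pairs whose multipliers follow the controller state and the measurement.
The resulting test accepts every quadratic design of \cite{ht}, as well as plants that no linear controller can protect.
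When the uncertainty inputs are measured and a fixed slack in the barrier levels is allowed, it is within a factor $O(\sqrt{\min\{n,\ln(25m)\}})$ of all quadratic barrier pairs.
The inequality that proves invariance also gives a first-order estimator, under which every intervention ends within a uniform time.

\end{document}
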